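# Optimal Simultaneous PAC Sublevel-set Bounds for Discrete Random Variables

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tope and Morris bounded the Kullback-Leibler (KL) divergence between an empirical probability mass function (*pmf*) on $k$ letters and its generator at the rate $O(\log\log N/N)$. For one generator at a time, the iterated logarithm is known to be removable. We show that it is exactly the right rate when the bound must hold simultaneously for all generators, each obtained by quantizing the same $N$ i.i.d. observations. For fixed $k$ and failure probability $\delta$, the least radius achieved by any class of quantizers that realizes every *pmf* is**

$$\frac{(k-1)\left(\ln\ln N+\frac12\ln\ln\ln N-\frac12\ln\pi\right)+q+o(1)}{N},$$

**where $q$ is a quantile of an explicit law. A class based on sorting the letters attains it. We also determine the least radius up to universal constants for all $N\ge k$ and $\delta\le1/2$. For fixed $\delta$ and $\ln N\ll k\le N$, simultaneity costs nothing to first order.**

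This paper proves a lower bound that applies to every such class of quantizers, and constructs a class that meets it.

## I. INTRODUCTION

Let $\mathcal Y$ be an alphabet with $k\ge2$ letters, and let $\mathcal P_{\mathcal Y}$ be the set of *pmf*s on it. Given $N$ i.i.d. samples from a generator $\mathbf w\in\mathcal P_{\mathcal Y}$, let $\hat{\mathbf w}$ be their empirical *pmf*. Throughout, $d\triangleq k-1$ and $L\triangleq\ln N$.

A probably approximately correct (PAC) sublevel-set bound [1] asserts that

$$\mathbb P\{\hat{\mathbf w}\in\Gamma_\xi(\mathbf w)\}\ge1-\delta\quad\text{for each }\mathbf w,\tag{1}$$

where $\Gamma_\xi(\mathbf w)\triangleq\{\mathbf w':D(\mathbf w'\|\mathbf w)\le\xi\}$. Write $t_{\rm one}$ for the infimum of $N\xi$ subject to (1).

In learning problems, the letters often come from applying a quantizer or classifier to i.i.d. observations $X_1,\dots,X_N$. If the quantizer is selected after the data are seen, then (1) does not apply. Call a class of measurable maps $\mathcal H=\{h_{\mathbf w}\}$ *complete* if $h_{\mathbf w}(X_1)\sim\mathbf w$ for every $\mathbf w\in\mathcal P_{\mathcal Y}$. Let $\hat{\mathbf w}$ now be the empirical *pmf* of $h_{\mathbf w}(X_1),\dots,h_{\mathbf w}(X_N)$. The *simultaneous* sublevel-set bound is

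$$\mathbb P\{\hat{\mathbf w}\in\Gamma_\xi(\mathbf w)\text{ for all }\mathbf w\}\ge1-\delta.\tag{2}$$

The event in (2) is $\{T(\mathcal H)\le N\xi\}$, where

$$T(\mathcal H)\triangleq\sup_{\mathbf w}ND(\hat{\mathbf w}\|\mathbf w).$$

We use outer probability if this event is not measurable.

Write $t_{\rm all}$ for the infimum of $N\xi$ subject to (2), taken over all laws of $X_1$ on all spaces and over all complete classes. Clearly $t_{\rm one}\le t_{\rm all}$. A lower bound on $t_{\rm all}$ applies to every hypothesis class rich enough to realize all *pmf*s, and to every simulator that generates all *pmf*s from common i.i.d. seeds.

We prove that, for $N\ge k$ and $\delta\le1/2$, $t_{\rm all}$ is within universal constant factors of

$$A\triangleq d\ln\left(2+\frac Ld\right)+\ln\frac1\delta.\tag{3}$$

For fixed $k$ and $\delta$, we determine it up to an additive $o(1)$.

Section II reviews earlier results. Section III uses halfspaces to bound every complete class from below by a single statistic. Section IV constructs the sorted class and gives it a non-asymptotic bound. Section V shows that the two sides have the same limit law. Section VI lets the alphabet grow and locates a transition at $k\asymp\ln N$.

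## II. PREVIOUS WORK

Tope and Morris [1] proved (1) by covering the complement of $\Gamma_\xi(\mathbf w)$ with halfspaces. They state the rate $O(\log\log N/N)$, although for fixed $k$ and $\delta$ their explicit radius is $O(\log\log\log N/N)$. They expected refinements to preserve the order, and suggested that $k$ might be lowered to $k-1$. Bounds over a class of maps into a finite alphabet were studied by Seldin and Tishby [2], on whose work [1] builds.

For (1), no growth of $N\xi$ with $N$ is needed; see Mardia et al. [3], Agrawal [4], [5], and Guo and Richardson [6]. We use Agrawal's inequality [4, Theorem I.3]: for a fixed generator on $k$ letters,

$$\mathbb E\,e^{\theta ND(\hat{\mathbf w}\|\mathbf w)}\le(1-\theta)^{-(k-1)},\qquad0\le\theta<1.\tag{4}$$

It gives $t_{\rm one}=O(d+\ln(1/\delta))$. These results do not address (2).

The closest work on (2) concerns one particular class with $k=2$. For thresholds applied to uniform observations, $T(\mathcal H)$ is the Berk-Jones statistic [7], which has a Gumbel limit after an iterated-logarithm centering [8], [9]. Dümbgen and Wellner [10, Lemma 3.1] proved a local bound for it that we also use. Let $F_n$ be the empirical distribution function of $n$ uniform samples, let $\mathrm{kl}$ be the binary KL divergence, and put $s(x)\triangleq\ln\frac x{1-x}$. Then, for $a\in\mathbb R$ and $c,t\ge0$,

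$$\mathbb P\Big\{\sup_{s(x)\in[a,a+c]}n\,\mathrm{kl}(F_n(x),x)>t\Big\}\le2\exp(-e^{-c}t).\tag{5}$$

Several of our ingredients are familiar elsewhere. The comparison in Section III rests on the extremality of comonotone couplings (see Tchen [11]), and is analogous to Slepian's inequality. Scale-dependent grids are standard for scan statistics [12]. Gao, Han and Zhang [13] found an iterated logarithm in the minimax risk for monotone signals with $k$ pieces. To our knowledge, the optimization over all complete classes, the limit law for $k\ge3$, and the transition at $k\asymp\ln N$ are new.

## III. HALFSPACE LOWER BOUND

Let $U_1,\dots,U_N$ be i.i.d. uniform on $(0,1]$. Let $\mathcal G_k$ be the set of positive, non-increasing, left-continuous step densities on $(0,1]$ with at most $k$ steps. Define

$$G\triangleq\sup_{g\in\mathcal G_k}\sum_{n=1}^N\ln g(U_n).$$

**Theorem III.1** *Halfspace Comparison*

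*For every $N$, every complete class $\mathcal H$ and every $t$,*

$$\mathbb P\{T(\mathcal H)\le t\}\le\mathbb P\{G\le t\}.$$

*Proof.* Theorem III.1

Take $g\in\mathcal G_k$, and subdivide its steps until there are exactly $k$. Let $\mathbf w$ list their lengths and let $\mathbf w^*$ list their masses. Then

$$N\sum_y\hat w_y\ln\frac{w_y^*}{w_y}=ND(\hat{\mathbf w}\|\mathbf w)-ND(\hat{\mathbf w}\|\mathbf w^*)\le T(\mathcal H).\tag{6}$$

The left side is the linear form that defines the halfspaces of [1]. It equals $\sum_nH_n(g)$, where $H_n(g)$ is $\ln(w_y^*/w_y)$ evaluated at $y=h_{\mathbf w}(X_n)$. By completeness, $H_n(g)$ has the same law as $\ln g(U_n)$.

Fix $g_1,\dots,g_m\in\mathcal G_k$. For any reals $c_1,\dots,c_m$,

$$\begin{aligned}\mathbb P\{H_n(g_j)\le c_j\ \forall j\}&\le\min_j\mathbb P\{\ln g_j(U_n)\le c_j\}\\&=\mathbb P\{\ln g_j(U_n)\le c_j\ \forall j\}.\end{aligned}\tag{7}$$

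The equality holds because the $g_j$ are non-increasing, so the sets $\{u:\ln g_j(u)\le c_j\}$ are nested.

Take the $U_n$ independent of the $X_n$. In the event $\{\sum_nH_n(g_j)\le t\ \forall j\}$, replace the vector $(H_n(g_j))_j$ by $(\ln g_j(U_n))_j$, one index $n$ at a time. Conditioning on the other $N-1$ summands and applying (7) shows that no replacement lowers the probability. With (6), this gives

$$\mathbb P\{T(\mathcal H)\le t\}\le\mathbb P\Big\{\max_{j\le m}\sum_n\ln g_j(U_n)\le t\Big\}.$$

Finally, let $g_1,g_2,\dots$ enumerate the members of $\mathcal G_k$ with rational breakpoints and heights. The maximum increases to $G$, since we can approximate breakpoints from the right, approximate heights, and renormalize. □

## IV. SIMULTANEOUS SUBLEVEL-SET BOUND

Take $X_n=U_n$. The usual inverse distribution function assigns consecutive intervals to the letters in a fixed order. For $k\ge3$ it has $T(\mathcal H)=\infty$ almost surely, because a middle interval can shrink around an observation.

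We sort the letters first. Given $\mathbf w$, number them so that $w_1\le\dots\le w_k$, breaking ties by a fixed rule. Define the *cuts* $x_i\triangleq w_1+\dots+w_i$, with $x_0=0$, and let $h_{\mathbf w}$ output letter $i$ on $(x_{i-1},x_i]$. We call this complete class the *sorted class*, and write $T_{\rm s}$ for its statistic.

**Theorem IV.1** *Bound for the Sorted Class*

*For all $N\ge1$, $k\ge2$ and $\delta\in(0,1)$, with $A$ as in (3),*

$$\mathbb P\{T_{\rm s}>A+30\,d\ln(2+A/d)\}\le\delta.$$

We need some notation and two lemmas. Let $M(I)$ count the observations in an interval $I$, and put $\phi(m,\lambda)\triangleq m\ln(m/\lambda)-m+\lambda\ge0$. For a finite set of cuts, define

$$S\triangleq\sum_I\phi(M(I),N|I|),$$

where the sum runs over the intervals into which the cuts divide $(0,1]$. Thus $S(x_1,\dots,x_d)=ND(\hat{\mathbf w}\|\mathbf w)$. By the log-sum inequality $\phi$ is subadditive, so adding cuts never decreases $S$.

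Fix $K>1$. Call letter $i$ *rare* if $w_i<1/(2KNd)$. Let $r=r(\mathbf w)$ be the number of rare letters. Since $w_k\ge1/k$, we have $r\le d$.

**Lemma IV.2** *Rare Letters*

*With probability at least $1-1/K$, every $\mathbf w$ satisfies*

$$S(x_1,\dots,x_d)\le S(x_{r+1},\dots,x_d)+1.$$

*Proof.* Lemma IV.2

The ratio $M(0,x]/(Nx)$ is a mean-one martingale as $x$ decreases. By Doob's inequality, with probability at least $1-1/K$ we have $M(0,x]\le KNx$ for all $x$. Assume this event.

Since $x_r\le1/(2KN)$, the interval $(0,x_r]$ holds no observation. The two values of $S$ therefore differ by

$$M(0,x_{r+1}]\,\ln\frac{x_{r+1}}{x_{r+1}-x_r}.$$

If this count is nonzero, then $x_{r+1}\ge1/(KN)\ge2x_r$. The difference is then at most $KNx_{r+1}\cdot2x_r/x_{r+1}\le1$. □

Define the *scale sequence* $(j_1,\dots,j_d)$ of $\mathbf w$ by $j_i=\infty$ for $i\le r$, and by

$$4\cdot2^{-j_i}\le w_i<8\cdot2^{-j_i}\quad\text{for }r<i\le d.$$

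It is non-increasing, with values in $\{1,\dots,\ell,\infty\}$, where $\ell\triangleq\lceil\log_2(16KNd)\rceil$. Hence there are at most $\binom{\ell+d}d$ scale sequences.

**Lemma IV.3** *One Scale Sequence*

*Fix a scale sequence and $t\ge4d$. With the supremum taken over the pmfs having that sequence,*

$$\mathbb P\{\sup S(x_{r+1},\dots,x_d)>t\}\le\big(24(t/d)^4\big)^de^{-t}.$$

*Proof.* Lemma IV.3

If $r=d$ then $S=0$, so assume $r<d$. For $r<i\le d$, put $\nu_i=2^{-j_i}$ and $m_i=\lfloor x_i/\nu_i\rfloor$. A *cell* consists of the *pmf*s that share all the $m_i$.

Since $x_{r+1}\le(r+1)w_{r+1}$, there are at most $8(r+1)$ values of $m_{r+1}$. Given $m_{i-1}$, the cut $x_i$ lies in an interval of length $\nu_{i-1}+4\nu_i\le5\nu_i$, which leaves at most six values of $m_i$. There are thus at most $8(r+1)6^{d-r-1}\le8^d$ cells.

Fix a cell and set $J_i=((m_i-1)\nu_i,(m_i+2)\nu_i]$. Each $x_i$ lies in the middle third of $J_i$. Because the letters are sorted, $J_i\subset(x_i-w_i/2,\,x_i+w_{i+1}/2]$. The $J_i$ are therefore disjoint subintervals of $(0,1]$.

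Add their endpoints as extra cuts. The chain rule for KL divergence gives, throughout the cell,

$$S(x_{r+1},\dots,x_d)\le S_0+\sum_{i=r+1}^dS_i.\tag{8}$$

Here $S_0$ is the value of $S$ for the endpoints alone, and

$$S_i=\sup_{1/3\le v\le2/3}M(J_i)\,\mathrm{kl}(F^{(i)}(v),v),$$

where $F^{(i)}$ is the empirical distribution function of the observations in $J_i$, rescaled to $(0,1]$. We set $S_i=0$ if $J_i$ holds no observation.

Condition on the counts that determine $S_0$. The $S_i$ are then independent, and each is computed from uniform samples. The image of $[1/3,2/3]$ under $s(\cdot)$ has length $\ln4$. For $z>0$, split it into $\lceil z\ln4\rceil$ pieces of length at most $1/z$. Since $ze^{-1/z}\ge z-1$, (5) bounds the conditional probability of $\{S_i>z\}$ by $2e(1+z\ln4)e^{-z}$. For $0\le\theta<1$, the conditional mean of $e^{\theta S_i}$ is consequently at most

$$1+\frac{2e}{1-\theta}+\frac{2e\ln4}{(1-\theta)^2}\le\frac{14}{(1-\theta)^2}.$$

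The partition defining $S_0$ is fixed and has at most $2d+1$ intervals, so (4) applies to it. The moment generating function of the right side of (8) is thus at most $14^d(1-\theta)^{-4d}$.

Apply Markov's inequality with $\theta=1-4d/t$, and sum over the cells. The result follows from $8\cdot14\cdot(e/4)^4<24$. □

*Proof.* Theorem IV.1

Take $K=2/\delta$ and put $\alpha=A/d\ge\ln2$. Then $\ell\le6+d+\frac32(L+\ln(1/\delta))$, so

$$\binom{\ell+d}d\le\big(e(1+\ell/d)\big)^d\le\big(4e(2+L/d)(1+\alpha)\big)^d.$$

By the two lemmas and a union bound, $\mathbb P\{T_{\rm s}>d\beta+1\}\le\delta$ whenever $\beta\ge4$ and

$$\beta-4\ln\beta\ge\alpha+\ln(1+\alpha)+\ln(192e).$$

The choice $\beta=\alpha+28\ln(2+\alpha)$ works, because $\beta\le29(2+\alpha)$ and $23\ln(2+\ln2)>4\ln29+\ln(192e)$. Finally, $d\beta+1\le A+30d\ln(2+\alpha)$. □

## V. OPTIMAL SUBLEVEL-SET BOUND

Let $\tau_1<\tau_2<\cdots$ be the arrival times of a unit-rate Poisson process. Define

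$$W_d\triangleq-\ln(\tau_1\tau_2\cdots\tau_d),\qquad a_N\triangleq\ln\ln N+\tfrac12\ln\ln\ln N-\tfrac12\ln\pi.$$

The distribution function of $W_d$ is continuous and strictly increasing. Let $q_d(\delta)$ solve $\mathbb P\{W_d>q_d(\delta)\}=\delta$.

**Theorem V.1** *Optimal Radius for a Fixed Alphabet*

*Fix $k\ge2$ and let $N\to\infty$. Both $G-d\,a_N$ and $T_{\rm s}-d\,a_N$ converge in law to $W_d$. Consequently, for fixed $\delta\in(0,1)$,*

$$t_{\rm all}=d\,a_N+q_d(\delta)+o(1),$$

*and the sorted class attains this value.*

We first collect the Gaussian facts that we need. Below, 'w.h.p.' means with probability tending to one. Put

$$\psi_x(u)\triangleq\frac{\mathbb 1_{\{u\le x\}}-x}{\sqrt{x(1-x)}},\qquad Z(x)\triangleq\frac1{\sqrt N}\sum_n\psi_x(U_n),\qquad L_0\triangleq L-\sqrt L.$$

*Approximation.* By Komlós, Major and Tusnády [14], the sample can be coupled with a Brownian bridge $B$ so that $\sup_x|\sqrt N(F_N(x)-x)-B(x)|=O_P(L/\sqrt N)$. The process $R$ defined by $R(s(x))=B(x)/\sqrt{x(1-x)}$ is the stationary Ornstein-Uhlenbeck process with covariance $e^{-|s-s'|/2}$.

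*Maxima.* Put $b(\lambda)=\ln\lambda+\frac12\ln\ln\lambda-\frac12\ln\pi$, so that $a_N=b(L)$. The classical limit laws [15], [16, Chapter 12] state that, as $\lambda\to\infty$,

$$\begin{aligned}\mathbb P\Big\{\max_{[0,\lambda]}\tfrac12R^2\le b(\lambda)+z\Big\}&\to\exp(-e^{-z}),\\ \mathbb P\Big\{\max_{[0,\lambda]}\tfrac12R_+^2\le b(\lambda)+z\Big\}&\to\exp(-\tfrac12e^{-z}).\end{aligned}\tag{9}$$

If $|s(x)|\le L_0$, then $Nx(1-x)\ge e^{\sqrt L}/4$. Hence, w.h.p., all such $x$ satisfy

$$|Z(x)-R(s(x))|\le e^{-\sqrt L/3},\qquad|Z(x)|\le L,\qquad|R(s(x))|\le L.\tag{10}$$

*Mixing.* Let $\sigma$ be a stopping time. Given the past, $R(\sigma+\sqrt L)$ is normal with mean $e^{-\sqrt L/2}R(\sigma)$ and variance $1-e^{-\sqrt L}$. On $\{|R(\sigma)|\le L\}$, the process after time $\sigma+\sqrt L$ is therefore within $o(1)$ in total variation of an independent stationary copy.

**Lemma V.2** *Gaussian Lower Bound*

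*Let $N\to\infty$, and let $d\le L$ vary with $N$. W.h.p., uniformly over $v\in[0,L]$ and $s_1,\dots,s_d\in[-L_0,L_0]$,*

$$G\ge v\sum_iR(s_i)-\frac{v^2}2\sum_{i,j}e^{-|s_i-s_j|/2}-o(1).$$

*Proof.* Lemma V.2

Assume (10). Choose $x_i$ with $s(x_i)=s_i$, and put $f=vN^{-1/2}\sum_i\psi_{x_i}$. This step function is non-increasing, has integral zero, and satisfies $\|f\|_\infty\le2L^2e^{-\sqrt L/2}$. Hence $1+f\in\mathcal G_k$ for large $N$. Also $\sum_nf(U_n)=v\sum_iZ(x_i)$.

For $s_i\le s_j$, direct expansion gives

$$\psi_{x_i}\psi_{x_j}=e^{-(s_j-s_i)/2}+e^{-s_j/2}\psi_{x_i}-e^{s_i/2}\psi_{x_j}.$$

By (10), the sample mean of this product is within $2Le^{-\sqrt L/2}$ of $e^{-|s_i-s_j|/2}$. This evaluates $\sum_nf(U_n)^2$.

Now sum the inequality $\ln(1+f)\ge f-(\frac12+\|f\|_\infty)f^2$ over the sample. Every error term is at most a fixed power of $L$ times $e^{-\sqrt L/3}$. □

*Proof.* Theorem V.1

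Let $E_1,E_2,\dots$ be independent standard exponential variables. For $m\ge d$, let $W^{(m)}$ be the sum of the $d$ largest of $-\ln(mE_1),\dots,-\ln(mE_m)$. As $m\to\infty$, the $d$ smallest of the $mE_j$ converge in law to $(\tau_1,\dots,\tau_d)$. Hence $W^{(m)}$ converges in law to $W_d$.

*Step 1: the lower bound.* Fix $m\ge d$. In $[-L_0,L_0]$, place $m$ blocks of length $(2+o(1))L/m$, with gaps of length $\sqrt L$. Let $\rho_j$ be the maximum of $R$ on block $j$. By (9) and mixing, the $\rho_j$ are positive w.h.p., and the variables $\frac12\rho_j^2-a_N$ converge jointly to $-\ln(mE_j)$.

Take $v=\sqrt{2a_N}$. Then $\rho_j-v=o_P(1)$, so $v\rho_j-\frac12v^2=\frac12\rho_j^2-o_P(1)$. Apply Lemma V.2 at the maximizers in the $d$ best blocks. The terms with $i\ne j$ are negligible, and we obtain

$$\limsup_N\mathbb P\{G-d\,a_N\le z\}\le\mathbb P\{W^{(m)}\le z\}.$$

Letting $m\to\infty$ gives

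$$\limsup_N\mathbb P\{G-d\,a_N\le z\}\le\mathbb P\{W_d\le z\}.\tag{11}$$

*Step 2: only separated cuts matter.* For the sorted class, put $s_i=s(x_i)$. Since $w_k\ge1/k$, we always have $s_d\le\ln d$. Call $\mathbf w$ *separated* if $s_1\ge-L_0$ and $s_{i+1}-s_i\ge\sqrt L$ for all $i<d$.

Use Section IV with $K=L$, so that $\ell=\log_2N+O(\ln L)$. If $\mathbf w$ is not separated, then at least one of the following holds.

- We have $j_1=\infty$.
- All $j_i$ are finite and $w_1<e^{\sqrt L}/N$. Then $\ell-j_1=O(\sqrt L)$.
- All $j_i$ are finite and $x_{i+1}/x_i<e^{\sqrt L}$ for some $i<d$. Since $w_{i+1}\le x_{i+1}$ and $x_i\le dw_i$, we get $0\le j_i-j_{i+1}=O(\sqrt L)$.

These cases account for $O(L^{d-1/2})$ scale sequences. Apply Lemmas IV.2 and IV.3 with $t=(d-\frac14)\ln L$. W.h.p., every non-separated $\mathbf w$ has $ND(\hat{\mathbf w}\|\mathbf w)\le t+1$. Since $t-d\,a_N\to-\infty$, these *pmf*s can be ignored.

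*Step 3: separated cuts decouple.* Let $\mathbf w$ be separated and assume (10). The functions $\psi_{x_1},\dots,\psi_{x_d}$ form a basis of the mean-zero step functions on its partition. Their Gram matrix is

$$\Sigma=\big(e^{-|s_i-s_j|/2}\big)_{i,j}=I+O(e^{-\sqrt L/2}).$$

Pearson's statistic $\chi^2=N\sum_i(\hat w_i-w_i)^2/w_i$ is the squared norm of the functional $f\mapsto N^{-1/2}\sum_nf(U_n)$ on that space. Thus $\chi^2=\mathbf Z^\top\Sigma^{-1}\mathbf Z=O(L^2)$, where $\mathbf Z=(Z(x_i))_i$.

Since $Nw_i\ge Nx_1\ge e^{\sqrt L}/4$, it follows that $\max_i|\hat w_i/w_i-1|=O(Le^{-\sqrt L/2})$. Taylor's formula gives, uniformly over separated $\mathbf w$,

$$ND(\hat{\mathbf w}\|\mathbf w)=\tfrac12\chi^2+o(1)=\sum_{i=1}^d\tfrac12R(s_i)^2+o(1).\tag{12}$$

*Step 4: the upper bound.* Put $Q=\frac12R^2-a_N$, and divide $[-L_0,\ln d]$ into $m$ equal blocks. By (9), trimming a length $\sqrt L$ from each block leaves its maximum unchanged w.h.p. By (9) and mixing, the block maxima of $Q$ therefore converge jointly to $-\ln(mE_j)$.

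Fix $z\in\mathbb R$, $\varepsilon\in(0,1)$ and $C>0$, and put $C'=dC+|z|+1$. We discard two events.

The first is that $Q$ exceeds $C$ somewhere in $[-L_0,\ln d]$. It has probability at most $e^{-C}+o(1)$.

The second is that some block contains two points, at least $\sqrt L$ apart, where $Q\ge-C'$. Apply mixing at the first time in the block at which $Q\ge-C'$. Each block contributes at most $(e^{C'}/m)^2+o(1)$, so the event has probability at most $e^{2C'}/m+o(1)$.

Outside these events, suppose a separated $\mathbf w$ has $\sum_iQ(s_i)>z-\varepsilon$. Every term is at most $C$, so every term is at least $-C'$. The $s_i$ must then lie in distinct blocks, and the $d$ largest block maxima sum to more than $z-\varepsilon$. By Step 2 and (12),

$$\limsup_N\mathbb P\{T_{\rm s}-d\,a_N>z\}\le\mathbb P\{W^{(m)}\ge z-\varepsilon\}+e^{-C}+\frac{e^{2C'}}m.$$

Let $m\to\infty$, then $C\to\infty$ and $\varepsilon\to0$. The right side tends to $\mathbb P\{W_d>z\}$. Together with (11) and Theorem III.1, this proves both limit laws.

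Finally, $t_{\rm all}$ lies between the $(1-\delta)$-quantiles of $G$ and $T_{\rm s}$, which gives its expansion. □

## VI. GROWING ALPHABETS

For fixed $k$, Theorem V.1 charges about $\ln\ln N$ for each additional letter. This charge falls as the alphabet grows.

**Theorem VI.1** *The Cost of Simultaneity*

*(a) If $\delta\in(0,1)$ is fixed and $L/d\to\infty$, then $t_{\rm all}=(1+o(1))\,d\ln(L/d)$. In particular, $t_{\rm all}/t_{\rm one}\to\infty$.*

*(b) There are universal constants $c,C>0$ such that $cA\le t_{\rm all}\le CA$ for all $N\ge k\ge2$ and $0<\delta\le1/2$.*

*(c) If $\delta\in(0,1)$ is fixed, $k\le N$ and $k/L\to\infty$, then $t_{\rm all}/t_{\rm one}\to1$.*

*The sorted class achieves all three upper bounds.*

Part (c) uses a stability property of Poisson counts. For a unit-rate Poisson process $\Pi$ on $\mathbb R$, define

$$V(\lambda,\varepsilon)\triangleq\sup\big\{\phi(\Pi(a,b],b-a):|a|\le\varepsilon\lambda,\ |b-\lambda|\le\varepsilon\lambda\big\}.$$

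Put $\mu(\lambda)\triangleq\mathbb EV(\lambda,0)$, with $\mu(0)=0$.

**Lemma VI.2** *Moving the Endpoints*

*For $\lambda>0$ and $0\le\varepsilon\le1/4$, we have $\mathbb P\{V(\lambda,\varepsilon)>t\}\le4e^{-t/8}$. Moreover,*

$$\eta(\varepsilon)\triangleq\sup_{\lambda>0}\big(\mathbb EV(\lambda,\varepsilon)-\mu(\lambda)\big)\to0\quad\text{as }\varepsilon\to0.$$

*Proof.* Lemma VI.2

Split $(a,b]$ at $\lambda/2$ and use the subadditivity of $\phi$. Each part has some length $v\in[\lambda/4,\lambda]$. If its count is $\Pi_v$, then $\phi(\Pi_v,v)\le\lambda\,\phi(\Pi_v/v,1)$.

The ratio $\Pi_v/v$ is a martingale as $v$ decreases. Doob's inequality, applied to its exponentials, extends the two Poisson Chernoff bounds at $v=\lambda/4$ to

$$\mathbb P\Big\{\sup_{v\ge\lambda/4}\tfrac\lambda4\,\phi(\Pi_v/v,1)>z\Big\}\le2e^{-z}.$$

Taking $z=t/8$ for both parts proves the tail bound.

That bound gives uniform integrability. It therefore suffices to show that $V(\lambda_n,\varepsilon_n)-V(\lambda_n,0)\to0$ in probability when $\varepsilon_n\to0$. By passing to subsequences, we may assume that $\lambda_n$ is bounded or tends to infinity.

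If $\lambda_n$ is bounded, then w.h.p. neither endpoint window contains a point of $\Pi$. The difference is then at most $\Pi(0,\lambda_n]\,|\ln(1-2\varepsilon_n)|+2\varepsilon_n\lambda_n=o_P(1)$.

If $\lambda_n\to\infty$, consider $(\Pi(a,b]-(b-a))/\sqrt{\lambda_n}$. It is $O_P(1)$ at $(a,b)=(0,\lambda_n)$. By Kolmogorov's maximal inequality, it varies by $O_P(\sqrt{\varepsilon_n})$ over the windows. By Taylor's formula, $\phi$ equals half its square plus a uniform $o_P(1)$. □

*Proof.* Theorem VI.1

*Part (a).* The upper bound is Theorem IV.1.

For the lower bound, put $\lambda=L/d$ and $v=\sqrt{2\ln\lambda}$. In $[-L/2,L/2]$, place $d$ blocks of length $\lambda/2$, with gaps of length $\lambda/2$. Let $s_i$ maximize $R$ on block $i$.

The variables $R(s_i)/v$ are identically distributed, and they tend to one in probability by (9). Each $R(s_i)$ is bounded below by a standard normal variable, so $\mathbb E(1-R(s_i)/v)_+\to0$. Markov's inequality gives $\sum_iR(s_i)\ge(1-o_P(1))\,dv$. The gaps give $\sum_{i,j}e^{-|s_i-s_j|/2}=(1+o(1))\,d$.

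Lemma V.2 now yields $G\ge(1-o_P(1))\,d\ln\lambda$, and Theorem III.1 transfers this to every complete class. The claim about the ratio follows because $t_{\rm one}=O(d)$ by (4).

*Part (b).* The upper bound follows from Theorem IV.1, since $A/d\ge\ln2$. The lower bound combines three estimates.

First, apply part (a) with $\delta=1/2$. It yields a universal $\lambda_0\ge2$ such that $t_{\rm all}\ge\frac12d\ln(L/d)$ whenever $L/d\ge\lambda_0$ and $\delta\le1/2$.

Second, give $d$ letters the probability $1/(2N)$ each. Every integer $m\ge0$ has $\phi(m,\frac12)\ge\ln2-\frac12$, so

$$t_{\rm all}\ge t_{\rm one}\ge(\ln2-\tfrac12)\,d.\tag{13}$$

This handles the term $d\ln(2+L/d)$ when $L/d<\lambda_0$.

Third, two-step densities approach the uniform density on $(0,\max_nU_n]$. Hence $G\ge-N\ln\max_nU_n$, which is a standard exponential variable. Theorem III.1 gives $t_{\rm all}\ge\ln(1/\delta)$.

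*Part (c).* Replace the observations by a Poisson process of rate $N$, and define $S$ from its counts by the same formula. We recover the original model by conditioning on $N$ points in $(0,1]$. That event has probability at least $1/(e\sqrt N)=e^{-o(k)}$. So any event of probability $e^{-\Omega(k)}$ in the Poisson model has vanishing probability in the original one.

Fix $\varepsilon\in(0,1/4)$. Consider a sum of at most $k$ independent nonnegative variables that obey the tail bound of Lemma VI.2. By Bernstein's inequality, it deviates from its mean by more than $\varepsilon k$ with probability at most $2e^{-c_0\varepsilon^2k}$, where $c_0>0$ is universal.

Put $\Psi=\sup_{\mathbf w}\sum_i\mu(Nw_i)$. Apply this inequality to a near-maximizing $\mathbf w$. Since $\varepsilon$ is arbitrary,

$$t_{\rm one}\ge\Psi-o(k).\tag{14}$$

For the upper bound, we divide the sorted *pmf*s into $e^{o(k)}$ groups within which the cuts barely move. Define rare letters using $K=N$. Put $p=\lceil\sqrt{k/L}\rceil$ and $\gamma=\varepsilon/(2p)$. Let $\underline w_i=0$ for $i\le r$. For $i>r$, let $\underline w_i$ be $w_i$ rounded down to an integer power of $1+\gamma$.

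The *label* of $\mathbf w$ consists of $(\underline w_1,\dots,\underline w_k)$ and the integers

$$\big\lfloor2x_i/(\varepsilon\underline w_i)\big\rfloor,\qquad i=r+1,\ r+1+p,\ r+1+2p,\ \dots$$

Suppose $\mathbf w$ and $\mathbf w'$ share a label. Summing the widths since the most recent recorded cut gives

$$|x_i-x_i'|\le\tfrac12\varepsilon\underline w_i+p\gamma\,\underline w_i=\varepsilon\underline w_i\qquad(i>r).\tag{15}$$

Next we count the labels. The sequence $(\underline w_i)$ is non-decreasing, with values in a set of size $O(L/\gamma)=o(k)$. There are thus $\binom{k+o(k)}k=e^{o(k)}$ such sequences. The first recorded integer has $O(k/\varepsilon)$ possible values. By the estimate in (15), each later one has at most three values given its predecessor. Since $p\to\infty$, there are $e^{o(k)}$ labels in all.

Fix a label and a representative $\mathbf w$. The sum $S(x_{r+1},\dots,x_d)$ has one term for each $i=r+1,\dots,k$, the first belonging to $(0,x_{r+1}]$. Let $V_i$ be the supremum of term $i$ over the *pmf*s with this label.

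By (15), $V_i$ is stochastically dominated by $V(Nw_i,\varepsilon)$ for $i>r+1$. Likewise, $V_{r+1}$ is dominated by $V(Nx_{r+1},\varepsilon)$, whose mean is at most $32$. Therefore

$$\sum_i\mathbb EV_i\le\Psi+k\,\eta(\varepsilon)+32.$$

Because $x_i+\varepsilon w_i<x_{i+1}-\varepsilon w_{i+1}$, the $V_i$ with even indices depend on disjoint parts of the Poisson process, and so are independent. The same holds for odd indices.

Apply Bernstein's inequality to both sums, take a union bound over the labels, and return to the original model. With Lemma IV.2, we get w.h.p.

$$T_{\rm s}\le\Psi+(\eta(\varepsilon)+2\varepsilon)k+33.$$

Letting $\varepsilon\to0$ gives $t_{\rm all}\le\Psi+o(k)$. By (14) and (13), $t_{\rm all}\le t_{\rm one}+o(k)=(1+o(1))\,t_{\rm one}$. □

## VII. CONCLUSIONS

For a fixed alphabet and confidence level, the rate $O(\log\log N/N)$ stated in [1] can be made to hold for all generators at once. In that form it cannot be improved for any complete class. The leading coefficient is $k-1$, and the sorted class is optimal down to an error of $o(1/N)$ in the radius. The iterated logarithm reflects the choice of $k-1$ scales out of about $\ln N$. When $\ln N\ll k\le N$, this choice no longer affects the leading term.

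Three questions remain. (1) When $k$ is proportional to $\ln N$, we determine $t_{\rm all}$ only up to a constant factor. (2) We do not determine its order for $N<k$. (3) Our bounds use one radius for all generators. A radius that depends on $\mathbf w$ can be smaller away from the boundary of the simplex, as [10] shows for $k=2$, and we do not know the best such non-uniform bound for larger alphabets.
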